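\documentclass[pre,onecolumn,11pt]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\I}{\mathcal{I}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Information rate vs.\ entropy production in autonomous sensory networks:\\
a short proof from two trial processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barato, Hartich and Seifert found that dissipation does not limit the rate of mutual information
between a sensor and its environment. They bounded this rate from above and compared it with the
entropy production by simulation. We give a short proof of both the bound and the absence of a
thermodynamic limit. For a finite, irreducible, stationary bipartite Markov process whose
environment is unaffected by the sensor, we apply Gibbs' inequality to two trial processes. The
first gives their upper bound. The second, which contains two copies of the environment, gives a
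lower bound in closed form. It follows that in their four-state toy model the information rate can
be arbitrarily large at any prescribed positive entropy production, and that in their ATP-driven
model it diverges with the enzymatic enhancement while the entropy production stays bounded.
\end{abstract}

\maketitle

\section{Introduction}

A cell follows its surroundings with chemical networks that consume free energy, and in some of
these networks better performance is known to cost more \cite{lan12}. One measure of performance
is the rate $\I$ at which mutual information builds up between the trajectory of a signal and that
of the sensor \cite{tostevin09}. It has the same dimension as the thermodynamic entropy production
$\sigma$, so one may ask whether $\sigma$ limits $\I$.

Barato, Hartich and Seifert answered in the negative \cite{bhs13}. For a general bipartite model
they derived an upper bound $\I\le\I^{(u)}$, and for two four-state networks they found
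$\I>\sigma$ in part of the parameter range. The bound came from expanding entropy rates in a time
step $\tau$ and cancelling their divergences. It was later extended \cite{bhs13b} and expressed
through the transfer entropy \cite{hbs14,hbs16}, again with conditional entropies over short
steps. An upper bound cannot establish $\I>\sigma$, however. For that, they estimated $\I$ from
long products of random matrices and extrapolated to $\tau\to0$.

The usual analytical route to $\I$ passes through optimal filtering \cite{liptser}. For linear
Langevin models it leads to a Riccati equation, whose solution shows that $\I$ can exceed $\sigma$
\cite{horowitz14,hbs16}. For jump processes the filter is nonlinear, and exact results need special
structure such as renewal \cite{gehri24}. The learning rate is a simple lower bound on $\I$, but it
never exceeds $\sigma$ \cite{hbs14,bhs14}. Dissipation also bounds the static mutual information
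in related settings \cite{das16,freitas26}.

Here we prove the results of Ref.~\cite{bhs13} without expansions, filtering or simulation. The
proof consists in writing down two trial path weights and applying $\ln u\le u-1$ to each. Its
ingredients are classical. Replacing the output distribution by a trial one is a standard way to
bound mutual information from above \cite{topsoe67}. With our choice, it is the continuous-time
counterpart of the one-step bound in Ref.~\cite{bhs13}. Bounding mutual information from below by
the Bhattacharyya overlap for two copies of the input is the idea behind the cutoff rate
\cite{gallager68}; see also Refs.~\cite{snyder80,haussler97}. The step we add is to offset the
decay of this overlap by speeding up the two copies whenever they disagree. The trial weight is
then subnormalized by inspection, and the bound grows without limit as the sensor becomes fast. We
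are not aware of an earlier statement of this lower bound.

Section \ref{sec2} shows how the lower bound settles the question in the toy model. Both bounds are
proved in section \ref{sec3}. Sections \ref{sec4} and \ref{sec5} treat the ATP-driven model and an
equilibrium network, and section \ref{sec6} concludes. We work in continuous time, as in
Ref.~\cite{bhs13b}. The appendix checks that the limit defining $\I$ exists and agrees with the
limit $\tau\to0$ of Ref.~\cite{bhs13}.

\section{Toy model}
\label{sec2}

In the first model of Ref.~\cite{bhs13}, the environment $X$ and the sensor $Y$ each take the
values $A$ and $B$. The environment flips at rate $\gamma>0$. The sensor flips at rate $k_+>0$ when
it differs from the environment, and at rate $k_-\le k_+$ when it agrees. The general result
(\ref{main}), proved in the next section, gives
\begin{equation}
\I\ \ge\ \gamma\ln\left[1+\frac{(\sqrt{k_+}-\sqrt{k_-})^2}{4\gamma}\right].
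\label{toylow}
\end{equation}

A mismatch between $X$ and $Y$ is created at rate $\gamma+k_-$ and removed at rate $\gamma+k_+$, so
its stationary probability is $p=(\gamma+k_-)/(2\gamma+k_++k_-)$. For $k_->0$ the entropy
production, defined in (\ref{sigma}) below, is therefore
\begin{equation}
\sigma=[pk_+-(1-p)k_-]\ln\frac{k_+}{k_-}
=\frac{\gamma(k_+-k_-)}{2\gamma+k_++k_-}\ln\frac{k_+}{k_-}\ \le\ \gamma\ln\frac{k_+}{k_-}.
\label{toysigma}
\end{equation}
Thus the ratio of the sensor's rates limits the cost, whereas their overall scale can raise the
information at will.

To make this precise, fix $s>0$. For any $k_+$, the function $\sigma$ runs continuously from $0$ to
$\infty$ as $k_-$ decreases from $k_+$ to $0$, so we can choose $k_-$ with $\sigma=s$. Then
(\ref{toysigma}) gives $k_-\le k_+e^{-s/\gamma}$, and (\ref{toylow}) yields
\begin{equation}
\I\ \ge\ \gamma\ln\left[1+\frac{k_+}{4\gamma}\left(1-e^{-s/2\gamma}\right)^2\right]
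\longrightarrow\infty\qquad(k_+\to\infty).
\end{equation}
This proves the main result of Ref.~\cite{bhs13} in the following form.

\medskip\noindent
{\it For all $\gamma,s,M>0$ there are rates $k_+>k_->0$ for which the toy model has $\sigma=s$ and
$\I>M$. Hence no inequality $\I\le F(\sigma)$ with a finite function $F$ holds for all sensors,
even if $F$ may depend on the environment.}
\medskip

No extreme parameters are needed for $\I>\sigma$. Take $\gamma=1$ and $k_+=25$, the values
simulated in Ref.~\cite{bhs13}, and $k_-=9$. Then
\begin{equation}
\I\ \ge\ \ln2\ >\ 0.69,\qquad \sigma=\frac49\ln\frac{25}{9}\ <\ 0.46 .
\end{equation}
More generally, as $k_-\uparrow k_+$ the right side of (\ref{toylow}) divided by $\sigma$ tends to
$(k_++\gamma)/8\gamma$. So if $k_+>7\gamma$, then $\I>\sigma$ for all $k_-<k_+$ close enough to
$k_+$. As $k_-\to0$ the order is reversed, because $\sigma$ diverges while the upper bound in
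(\ref{main}) stays finite. At $k_-=0$ that bound is $pk_+\ln(1/p)$, and we obtain
\begin{equation}
\gamma\ln\left(1+\frac{k_+}{4\gamma}\right)\ \le\ \I\ \le\ \gamma\ln\left(2+\frac{k_+}{\gamma}\right).
\end{equation}
The two sides differ by less than $\gamma\ln4$. This proves the estimate
$\I\simeq\gamma\ln(k_+/\gamma)$ for $k_+\gg\gamma$, which Ref.~\cite{bhs13} obtained heuristically.

\section{General framework}
\label{sec3}

Let the environment have finitely many states $\alpha,\beta$, at least two, and let the sensor have
finitely many states $i,j$. The environment jumps from $\alpha$ to $\beta$ at a rate
$w^{\alpha\beta}$ that does not depend on the sensor. The sensor jumps from $i$ to $j$ at a rate
$w^\alpha_{ij}$ that depends on the current external state. The two never jump together, and sums
of rates run over actual changes of state. We assume that the joint process is irreducible and
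stationary, with distribution $P_i^\alpha$ and marginals $P^\alpha$ and $P_i$. Its entropy
production is \cite{schnakenberg76}
\begin{equation}
\sigma=\sum_{\alpha,\beta}P^\alpha w^{\alpha\beta}\ln\frac{w^{\alpha\beta}}{w^{\beta\alpha}}
+\sum_{\alpha,i,j}P_i^\alpha w^\alpha_{ij}\ln\frac{w^\alpha_{ij}}{w^\alpha_{ji}},
\label{sigma}
\end{equation}
where distinct reaction channels between the same states contribute separately.

We use path weights on a time interval $[0,T]$ of the form
\begin{equation}
\mu(\text{initial state})\ \Big(\prod_{\rm jumps}\text{rate of the jump}\Big)\
\exp\Big(-\int_0^T\lambda_t\,dt\Big).
\label{weight}
\end{equation}
Integrating over paths means summing over the sequences of states and integrating over the jump
times. If $\mu$ is normalized and $\lambda_t$ is the sum of the rates out of the current state,
then (\ref{weight}) is the probability density of a Markov jump process, whose rates may depend on
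time. Consequently, if $\sum\mu\le1$ and $\lambda_t$ is \emph{at least} the sum of these rates, the
weight integrates to at most one. For any such weight $Q$ and any probability density $P$,
averaging $\ln(Q/P)\le Q/P-1$ over $P$ gives Gibbs' inequality
\begin{equation}
\av{\ln\frac PQ}\ \ge\ 0 .
\label{gibbs}
\end{equation}

The external and internal paths $x$ and $y$ have the joint density $P[x]P[y|x]$. Both factors are
normalized weights of the form (\ref{weight}). The first has initial distribution $P^\alpha$ and
rates $w^{\alpha\beta}$. The second has initial distribution $P(i|x_0)=P_i^{x_0}/P^{x_0}$ and rates
$w_{ij}^{x_t}$. The mutual information and its rate are
\begin{equation}
I_T=\av{\ln\frac{P[y|x]}{P[y]}},\qquad \I=\lim_{T\to\infty}\frac{I_T}{T}.
\label{defI}
\end{equation}
The difficult object is the non-Markovian marginal $P[y]$. We will never evaluate it.

\medskip\noindent{\it Upper bound.}
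Let $Q[y]$ be the density of the Markov process with initial distribution $P_i$ and the averaged
rates $\overline{w_{ij}}=\sum_\alpha P_i^\alpha w^\alpha_{ij}/P_i$. By (\ref{gibbs}), replacing
$P[y]$ with $Q[y]$ can only increase (\ref{defI}), so
\begin{equation}
I_T\le\av{\ln\frac{P[y|x]}{Q[y]}}
=I_0+\Big\langle\sum_{\text{jumps }i\to j}\ln\frac{w^{x_t}_{ij}}{\overline{w_{ij}}}\Big\rangle
-\int_0^T\sum_j\av{w^{x_t}_{y_tj}-\overline{w_{y_tj}}}dt .
\end{equation}
The last term vanishes by the definition of $\overline{w_{ij}}$. The jump $i\to j$ in the external
state $\alpha$ occurs on average $TP_i^\alpha w_{ij}^\alpha$ times. Hence
\begin{equation}
I_T\le I_0+T\,\I^{(u)},\qquad
\I^{(u)}\equiv\sum_{\alpha,i,j}P_i^\alpha w^\alpha_{ij}\ln\frac{w^\alpha_{ij}}{\overline{w_{ij}}} .
\label{upper}
\end{equation}

\medskip\noindent{\it Lower bound.}
Write $r^\alpha=\sum_\beta w^{\alpha\beta}$ for the external escape rates, and set
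\begin{equation}
\Gamma\equiv\sum_\alpha P^\alpha r^\alpha,\qquad
\rho\equiv\min_{i,\ \alpha\ne\beta}\
\frac{\sum_j\left(\sqrt{w^\alpha_{ij}}-\sqrt{w^\beta_{ij}}\right)^2}{2(r^\alpha+r^\beta)} .
\label{rho}
\end{equation}
Here $\Gamma$ is the mean switching rate of the environment, and $\rho$ compares the sensor's
kinetic contrast with the speed of the environment.

Given $y$, draw two external paths $x$ and $x'$ independently from $P[\,\cdot\,|y]$. The triple has
the density
\begin{equation}
P[x,x',y]=\frac{P[x]P[x']\,P[y|x]P[y|x']}{P[y]},
\label{triple}
\end{equation}
and each of the pairs $(x,y)$ and $(x',y)$ has the original distribution. Since the jump times have
a joint density, almost surely no two of them coincide. Let $m$ count those jumps of $x$ or $x'$
that start from a state in which the two copies disagree. Any other jump of a copy creates a
disagreement, so the next jump of a copy, if there is one, is counted. The copies thus make at most
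$2m+1$ jumps in total. On average they make $2\Gamma T$, whence $\av m\ge\Gamma T-\frac12$.

Now take the trial weight
\begin{equation}
Q[x,x',y]=(1+\rho)^m\,P[x]P[x']\sqrt{P[y|x]P[y|x']}.
\label{trial}
\end{equation}
It has the form (\ref{weight}) on the states $(\alpha,\beta,i)$ of the triple. Its initial weight
$P^\alpha P^\beta\sqrt{P(i|\alpha)P(i|\beta)}$ sums to at most one, since $\sqrt{uv}\le(u+v)/2$.
The sensor jumps at the rates $(w^\alpha_{ij}w^\beta_{ij})^{1/2}$. The copies jump at their own
rates, multiplied by $1+\rho$ if $\alpha\ne\beta$. The decay rate is
$\lambda=r^\alpha+r^\beta+\frac12\sum_j(w^\alpha_{ij}+w^\beta_{ij})$. For $\alpha=\beta$ this
equals the sum of the jump rates. For $\alpha\ne\beta$ it exceeds that sum by
\begin{equation}
\frac12\sum_j\left(\sqrt{w^\alpha_{ij}}-\sqrt{w^\beta_{ij}}\right)^2-\rho\,(r^\alpha+r^\beta)\ \ge\ 0 .
\end{equation}
So (\ref{gibbs}) applies to (\ref{triple}) and (\ref{trial}), and it reads
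\begin{equation}
0\ \le\ \av{\ln\frac{\sqrt{P[y|x]P[y|x']}}{P[y]}}-\av m\ln(1+\rho)
\ \le\ I_T-\left(\Gamma T-\tfrac12\right)\ln(1+\rho).
\label{lower}
\end{equation}

Dividing (\ref{upper}) and (\ref{lower}) by $T$ completes the proof of the general result.

\medskip\noindent
{\it For every finite, irreducible, stationary bipartite process with at least two external states
and with external rates independent of the sensor,}
\begin{equation}
\Gamma\ln(1+\rho)\ \le\ \I\ \le\ \I^{(u)} .
\label{main}
\end{equation}

The right inequality is the bound of Ref.~\cite{bhs13}. In the toy model $\Gamma=\gamma$ and
$\rho=(\sqrt{k_+}-\sqrt{k_-})^2/4\gamma$, so the left inequality is (\ref{toylow}).

\section{Thermodynamically consistent model}
\label{sec4}

In the second model of Ref.~\cite{bhs13}, the environment is a receptor that switches on and off at
rates $k_{\rm on}$ and $k_{\rm off}$. The sensor is a protein with forms $Y$ and $Y^*$, connected by
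two reversible reactions. Phosphorylation by ATP takes $Y$ to $Y^*$ at rate $\kappa_+$ and has
reverse rate $\kappa_-$. Both rates are multiplied by $a\ge1$ while the receptor is on.
Dephosphorylation takes $Y^*$ to $Y$ at rate $\omega_+$ and has reverse rate $\omega_-$. All rates
are positive, and $\Delta\mu=\ln[\kappa_+\omega_+/(\kappa_-\omega_-)]>0$ is the free energy of
hydrolysis in thermal units.

The two-state receptor contributes nothing to (\ref{sigma}), and $a$ cancels from the ratios of
rates. By stationarity both reactions carry the same net flux
$J=\omega_+P_{Y^*}-\omega_-P_Y\le\omega_+$. Therefore
\begin{equation}
\sigma=J\Delta\mu\ \le\ \omega_+\Delta\mu\qquad\text{for every }a .
\end{equation}
On the other hand, $\Gamma=2k_{\rm on}k_{\rm off}/(k_{\rm on}+k_{\rm off})$ does not depend on $a$,
while
\begin{equation}
\rho=\min_\pm\frac{\left(\sqrt{a\kappa_\pm+\omega_\mp}-\sqrt{\kappa_\pm+\omega_\mp}\right)^2}
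{2(k_{\rm on}+k_{\rm off})}
\end{equation}
grows linearly for large $a$. By (\ref{main}), $\I\ge\Gamma\ln a-O(1)$ as $a\to\infty$. Thus, for
every fixed choice of the other rates, the information rate diverges at bounded dissipation, and
$\I>\sigma$ for all sufficiently large $a$. Reference \cite{bhs13} observed this inequality
numerically for one set of rates.

\section{Equilibrium networks}
\label{sec5}

An environment that changes only the time scale of the sensor can convey information without
dissipation \cite{bhs13,das16}. The lower bound quantifies this effect. In the toy model put
$k_+=k_-=k$, and multiply both internal rates by $b>0$ while $X=A$. The uniform distribution
satisfies detailed balance, so $\sigma=0$, whereas (\ref{main}) gives
\begin{equation}
\I\ \ge\ \gamma\ln\left[1+\frac{k(\sqrt b-1)^2}{4\gamma}\right].
\end{equation}
This is positive for $b\ne1$ and unbounded in $b$.

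Reference \cite{bhs13} set this example aside and asked about families in which the sensor
decouples from the environment at equilibrium. The toy model is such a family, since it satisfies
detailed balance only for $k_+=k_-$. The result of section \ref{sec2} therefore answers the question
in this more demanding form.

\section{Conclusion}
\label{sec6}

Two applications of Gibbs' inequality confine the rate of mutual information between explicit
bounds, and the lower one shows that entropy production cannot limit this rate. The mechanism is
visible in the toy model. At a fixed ratio $k_+/k_-$, each switch of the environment costs a
bounded amount of entropy. A faster sensor locates the switch more precisely in time, and the
information about its timing grows logarithmically with the speed.

The lower bound is trivial if, in some internal state, two external states induce the same internal
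rates, because then $\rho=0$. The argument also assumes that the sensor does not act back on the
environment. Finally, $\I$ refers to the whole path of the sensor, and the cost of storing that
path is not part of $\sigma$ \cite{das16}.

\appendix
\section{Continuous and discrete time}

The finite-time inequalities (\ref{upper}) and (\ref{lower}) do not use this appendix. Here we
verify that the limit (\ref{defI}) exists and coincides with the rate considered in
Ref.~\cite{bhs13}. That paper uses the stationary chain whose transition probabilities are the
rates times a small step $\tau$. This chain also has the stationary distribution $P_i^\alpha$. Let
$I_T^\tau$ be the mutual information between its two components over $\lfloor T/\tau\rfloor$ steps,
and let $\I^\tau=\lim_{T\to\infty}I^\tau_T/T$. We show that $\I^\tau\to\I$ as $\tau\to0$.

First, cut the path $z=(x,y)$ on $[0,T+S]$ at time $T$ into pieces $z_1$ and $z_2$ that share their
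endpoint. Consider the relative entropy of the law of $(x_1,x_2,y_1,y_2)$ with respect to the
product of its four marginals. Splitting it in two ways with the chain rule gives
\begin{equation}
I_{T+S}+I(x_1;x_2)+I(y_1;y_2)=I_T+I_S+I(z_1;z_2).
\end{equation}
By the Markov property, $I(z_1;z_2)$ equals the Shannon entropy $C$ of $P_i^\alpha$. By data
processing, $I(x_1;x_2)$ and $I(y_1;y_2)$ lie in $[0,C]$. Hence $I_T+C$ is subadditive and $I_T-C$
is superadditive. Since $I_T$ is finite and nondecreasing, Fekete's lemma shows that $\I$ exists
and that $|I_T-T\I|\le C$. The same argument gives
$|I^\tau_T-\tau\lfloor T/\tau\rfloor\I^\tau|\le C$ with the same $C$.

Second, fix $T$ and give each jump of the chain an independent, uniformly distributed time within
its step. This leaves the mutual information unchanged, because the two components are randomized
independently and can be recovered. If the jumps fall in distinct complete steps, the resulting
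path density is $P^{x_0}_{y_0}$ times the product of their rates, times a factor $1-\tau\lambda$
for each idle step, where $\lambda$ is the total escape rate. Otherwise it is zero. As $\tau\to0$,
this density converges almost everywhere to $P[x]P[y|x]$. It is bounded by $K^n$, where $n$ is the
number of jumps and $K\ge1$ bounds all rates.

The function $K^n$ is integrable over paths for every $K$, since $n$ ordered jump times fill the
volume $T^n/n!$ and the number of state sequences grows only exponentially. By dominated
convergence, the two marginal densities also converge, and they obey bounds of the same type. Since
$|q\ln q|\le1+q^2$, dominated convergence applies again to the three entropies $-\int q\ln q$ that
make up the mutual information. Thus $I_T^\tau\to I_T$. Combining the two steps gives
$\limsup_{\tau\to0}|\I^\tau-\I|\le2C/T$ for every $T$, which proves the claim.

\end{document}
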